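# What Do Reactive Users Reveal? Identifying Undirected Social Networks from Clicks under Weak Social Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reactive user lowers its clicking probability whenever recommendations and social influence move its opinion too far. Its clicks therefore carry information about its neighbors, but each reaction makes further information scarcer. We ask which part of a social network a platform can learn from the clicks of a population of reactive users. We answer this in the model of Mollabagher and Naghizadeh for identical users on any undirected network without isolated users. We assume a fixed recommendation, weak social influence, and a drift tolerance in an explicit window. The network determines a polyhedral cone, and each tie either defines a face of this cone or is slack. We prove that two networks have mutually singular click laws if and only if they differ in the ties that define faces of codimension at most two. Maximum likelihood almost surely recovers these ties, and no further feature of the network can be estimated consistently. The threshold two comes from the recurrence of planar Brownian motion. Regular networks are fully identifiable, while an arbitrary network can be hidden by giving each member two private contacts.

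**Index Terms:** Opinion Dynamics, Recommendation Systems, Reactive Users, Network Identifiability.

## 1 Introduction

Platforms record what their users click, but often observe neither their opinions nor their offline contacts. In the model of Mollabagher and Naghizadeh [1], users with fixed clicking probabilities disclose nothing about those contacts. *Reactive* users are different. They click less after a large opinion drift, and whether a drift occurs depends on what their neighbors have consumed.

In this paper, we ask how much of the social network this behavior discloses. A tie is tested when its endpoints click in quick succession. Each test lowers a clicking probability, which makes later tests of that tie, and of adjacent ties, rarer. Even unlimited observation may therefore leave some ties undetermined.

We study identical reactive users under a fixed recommendation, in the regime where a user's own click exceeds its tolerance only if a neighbor has just clicked (Assumption 1). Every undirected network without isolated users is in this regime for suitable parameters. Our findings are restricted to it.

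Our first finding determines which ties are tested infinitely often (Proposition 2). We assign each tie a *depth*, computed from the network's minimum-norm fractional vertex cover. A tie is tested infinitely often exactly when its depth is at most two. Decay exponents cannot settle this, since every tie of finite depth is tested at rate $k^{-1+o(1)}$.

Our second and main finding is that the ties of depth at most two are exactly what the platform can learn (Theorem 1). We also give networks whose entire click laws are arbitrarily close in total variation, although they differ by an arbitrary prescribed graph (Proposition 3).

## 2 Related Work

Reactive users were introduced in [2], and the stochastic networked model in [1]. The latter proves that the clicking probability of one reactive agent tends to zero, provided that constant clicking would exceed its tolerance, all other agents always click, and it influences none of them. Fully reactive populations appear there only in simulation. Neither paper considers inference.

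Work on learning influence networks usually observes opinions. Examples use stubborn agents [3], initial and final Friedkin–Johnsen opinions [4], samples of opinion updates [5], or public opinions in a two-layer model [6]. Here only clicks are observed, and they become rare. That feedback can prevent identification is known from adaptive control [7]. We know of no earlier characterization of what is identifiable from reactive users.

| Work | Observed data | Reactive agents | Question |
|---|---|---|---|
| [1], [2] | Not applicable | One, in the analysis | Drift and utility |
| [3]–[6] | Opinions | None | Network inference |
| This paper | Clicks | All | Exact identifiability |

Several ingredients have precedents. Proposition 1 is a stochastic analogue of the convergence of gradient descent to the maximum-margin direction [8], [9]. In [8], degenerate constraints produce deterministic iterated-logarithm corrections. Here they reflect a diffusion, whose recurrence decides identifiability. The level sets of our vertex cover are closely related to the bottleneck decomposition [10] and the matching skeleton [11]. Using distance to a cone as a Lyapunov function is an idea from queueing theory [12]. We also use Tanaka's comparison of reflected paths [13] and Kakutani's Hellinger argument [14].

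## 3 Model

### 3.1 Agent's model

We use the dynamics of [1]. There are $n$ agents and a row-stochastic influence matrix $W$. At step $k\ge0$, agent $i$ has opinion $x_{i,k}\in[-1,1]$, is shown the recommendation $u\in[-1,1]$, and makes a click decision $c_{i,k}\in\{0,1\}$. Let $0<\beta\le\alpha$, $\varepsilon:=1-\alpha-\beta>0$ and $b:=\beta/(\alpha+\beta)$. Then

$$
x_{i,k+1}=\begin{cases}\alpha x_{i,0}+\beta(Wx_k)_i+\varepsilon u,&c_{i,k}=1,\\ (1-b)x_{i,0}+b(Wx_k)_i,&c_{i,k}=0.\end{cases}\tag{1}
$$

A *network* $G$ is a simple undirected graph on the agents with no isolated vertex. We identify it with its set of edges, or *ties*. For a pair $e=\{i,j\}$ and $z\in\mathbb R^n$, write $z_e:=z_i+z_j$. Let $\mathbf 1_i$ be the $i$-th unit vector and $\mathbf 1_e:=\mathbf 1_i+\mathbf 1_j$.

### 3.2 Platform's model

The platform observes the click vectors $c_0,c_1,\dots$. It knows the policy parameters $\gamma_0$ and $\kappa$ below, and wants to infer $G$.

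## 4 Agent's and Platform's Policies

### 4.1 Agent's policy

Every agent follows the *adaptive decreasing* policy of [1]. Given the past, agents click independently with probabilities $\gamma_{i,k}$, starting from $\gamma_0\in(0,1)$. If $|x_{i,k+1}-x_{i,0}|\ge\delta$, then $\gamma_{i,k+1}=\gamma_{i,k}/\kappa$, where $\kappa>1$. We call this a *reduction* at step $k$. Otherwise $\gamma_{i,k+1}=\gamma_{i,k}$.

### 4.2 Platform's policy

The platform keeps $u$ fixed, as in the analytical part of [1].

## 5 Analysis

This section states the results and sketches the main arguments. Complete proofs are in the Appendix.

### 5.1 When reductions occur

**Assumption 1.** All agents have the same innate opinion $x_0\ne u$. There are $w>0$ and $\omega\ge0$ such that each agent places weight at least $w$ on each of its neighbors in $G$, and total weight at most $\omega$ on all other agents, itself included. Moreover,

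$$
1+\beta\,\frac{b+\omega}{1-\beta}<\frac{\delta}{\varepsilon|u-x_0|}<1+\beta w .
$$

For any network with equal weights on neighbors, this window is nonempty once $\beta/\alpha$ is small enough.

**Lemma 1.** *Under Assumption 1, agent $i$ makes a reduction at step $k$ if and only if $k\ge1$, $c_{i,k}=1$, and $c_{j,k-1}=1$ for some neighbor $j$ of $i$.*

The inequalities in Assumption 1 are strict, so this rule survives small perturbations of the innate opinions. For any network $G$, let $\mathbb P_G$ be the law of the infinite click stream under the rule. All remaining results concern these laws.

An *encounter* on a pair $\{i,j\}$ is a click by one of the two agents, followed at the next step by a click by the other. We cut the click stream into *bursts* by cutting after every step without clicks. A burst is *simple on* $\{i,j\}$ if it is $(\mathbf 1_j,\mathbf 1_i,0)$ or $(\mathbf 1_i,\mathbf 1_j,0)$.

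### 5.2 Long-run clicking probabilities

Define the minimum-norm fractional vertex cover

$$
a=a(G):=\arg\min\{|z|^2:\ z_e\ge1\text{ for all }e\in G\}.
$$

A tie is *tight* if $a_e=1$, and *slack* otherwise. A feasible vector $a$ is the minimizer exactly when

$$
a=\sum_{e\text{ tight}}y_e\mathbf 1_e\quad\text{for some }y\ge0.\tag{2}
$$

We fix such a $y$.

**Proposition 1.** *Every $a_i$ is positive, and $\mathbb P_G$-almost surely $\gamma_{i,k}=k^{-a_i+o(1)}$ for every $i$.*

*Proof sketch.* Each tie charges its two endpoints at asymptotically equal rates, and is charged appreciably only while $\gamma_i\gamma_j\approx1/k$. These are approximate versions of (2). A quadratic Lyapunov function turns them into convergence. ∎

### 5.3 Which ties keep being tested

Define the polyhedral cone

$$
\mathcal K=\mathcal K(G):=\{z:\ \langle a,z\rangle=0,\ \ z_e\ge0\text{ for all tight }e\}.
$$

The *depth* of a tight tie is

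$$
d(e):=\dim\mathcal K-\dim\{z\in\mathcal K:z_e=0\}.
$$

Slack ties have depth $\infty$. The *visible network* is

$$
\operatorname{vis}(G):=\{e\in G:d(e)\le2\}.
$$

By (2), ties with $y_e>0$ have depth $0$. Since $a_i>0$, every agent has such a tie.

**Proposition 2.** *$\mathbb P_G$-almost surely, there are infinitely many simple bursts on each tie of $\operatorname{vis}(G)$, and only finitely many encounters on each other tie of $G$.*

*Proof sketch.* In logarithmic time, the vector $-\log\gamma_k-a\log k$ behaves like an isotropic Brownian motion in $\mathcal K$ with normal reflection. A tight tie is tested when this vector is near its face. Faces of codimension at least three are eventually avoided by a margin larger than the approximation error. Faces of codimension at most two are approached infinitely often. To bring the true process within a bounded distance of such a face, we repeat the approximation at successively smaller scales. ∎

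### 5.4 What the platform can learn

**Theorem 1.** *Let $G$ and $H$ be networks on the same agents, with the same $\gamma_0\in(0,1)$ and $\kappa>1$.*

1. *If $\operatorname{vis}(G)\neq\operatorname{vis}(H)$, then $\mathbb P_G$ and $\mathbb P_H$ are mutually singular.*
2. *If $\operatorname{vis}(G)=\operatorname{vis}(H)$, then $\mathbb P_G$ and $\mathbb P_H$ have the same restriction to some event of positive probability.*

*Proof sketch.* A tie that is tested forever under $G$ and absent from $H$ makes the two predicted clicking probabilities disagree at infinitely many clicks. Conversely, equal visible networks give the same cone. With positive probability, no pair on which the networks differ is then ever tested. ∎

**Corollary 1.** *Let $G$ belong to a known class of networks on $n$ agents, and let $\widehat G_K$ maximize the likelihood of the first $K$ click vectors over this class. Almost surely, $\operatorname{vis}(\widehat G_K)=\operatorname{vis}(G)$ for all large $K$. A function on the class has a consistent estimator if and only if it depends only on $\operatorname{vis}(G)$.*

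The common event in Theorem 1 can have probability close to one. For any graph $H$, let $H^{(r)}$ be obtained by attaching $r$ new leaves to each vertex. Let $\emptyset^{(r)}$ be the same network with the edges of $H$ removed.

**Proposition 3.** *If $H$ has $|H|$ edges and $r\ge2\kappa^3$, then*

$$
d_{\rm TV}\big(\mathbb P_{H^{(r)}},\mathbb P_{\emptyset^{(r)}}\big)\le\frac{4\kappa^3|H|}{\kappa-1}\Big(\gamma_0+\frac1r\Big).
$$

## 6 Examples

The following examples are exact calculations. The values $\alpha=0.4$, $\beta=0.1$, $x_0=-1$, $u=1$ are used in [1]. With these values, equal neighbor weights and the larger tolerance $\delta=1.024$, Assumption 1 holds for every network of maximum degree at most four.

### 6.1 Regular networks are identifiable

If $G$ is regular, a constant $y$ gives $a_i=1/2$ for all $i$. Thus $\mathcal K$ is a subspace and $\operatorname{vis}(G)=G$. Any $H$ with the same visible network has the same $a$ and $\mathcal K$ (Appendix 5). All its ties then have depth $0$, so $H=G$.

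### 6.2 Two private contacts hide any network

In $H^{(r)}$, the original vertices have $a_i=r/(r+1)$ and the leaves have $a_i=1/(r+1)$. For $r\ge2$, every edge of $H$ is slack. In particular, the platform cannot consistently decide whether the network is connected.

For $r=1$, the cone is isomorphic to $\{t:t_i+t_j\ge0\text{ for }\{i,j\}\in H\}$. Each inequality defines a facet, because setting $t_i=t_j=0$ and all other coordinates to $1$ makes it the only active one. Every tie is then visible.

### 6.3 Equal decay rates, unequal visibility

Take agents $p_1,\dots,p_m,q_1,\dots,q_m$, with $m\ge2$ and ties $\{p_i,q_j\}$ for $i\le j$. The matching $\{p_i,q_i\}$ shows that every exponent is $1/2$, and $\mathcal K\cong\{t_1\ge\dots\ge t_m\}$. The tie $\{p_i,q_j\}$ has depth $j-i$. Exactly $3m-3$ of the $m(m+1)/2$ ties are visible. For instance, $\{p_1,q_3\}$ is visible and $\{p_1,q_4\}$ is not.

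## 7 Conclusion

Under Assumption 1, reactive users disclose exactly the ties of depth at most two. The assumption is restrictive: it requires nearly identical users and a narrow range of tolerances. The results are also asymptotic, and only $O(\log K)$ reductions occur in $K$ steps. Directed networks, other tolerances, finite-time error bounds, and platforms that vary their recommendations to probe hidden ties remain open.

## References

[1] A. Mollabagher and P. Naghizadeh, "Reactive users vs. social recommender systems: Managing opinion drifts with adaptive policies," arXiv:2508.13473.

[2] A. Mollabagher and P. Naghizadeh, "The feedback loop between recommendation systems and reactive users," arXiv:2504.07105.

[3] H.-T. Wai, A. Scaglione, and A. Leshem, "Active sensing of social networks," *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

[4] C. Ravazzi, R. Tempo, and F. Dabbene, "Learning influence structure in sparse social networks," *IEEE Trans. Control Netw. Syst.*, 2018.

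[5] D. Chistikov, L. Estrada, M. Paterson, and P. Turrini, "On the limits of PAC learning of networks from opinion dynamics," arXiv:2605.15033.

[6] X. Wu, G. Zhong, Y. C. Wang, and R. Niu, "Inferring private network structure from public opinions in two layer opinion dynamics," arXiv:2611.40460.

[7] V. Borkar and P. Varaiya, "Adaptive control of Markov chains, I: Finite parameter set," *IEEE Trans. Autom. Control*, 1979.

[8] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, "The implicit bias of gradient descent on separable data," *JMLR*, 2018.

[9] M. S. Nacson, N. Srebro, and D. Soudry, "Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate," arXiv:1806.01796.

[10] F. Wu and L. Zhang, "Proportional response dynamics leads to market equilibrium," *STOC*, 2007.

[11] A. Goel, M. Kapralov, and S. Khanna, "On the communication and streaming complexity of maximum bipartite matching," *SODA*, 2012.

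[12] S. T. Maguluri and R. Srikant, "Heavy traffic queue length behavior in a switch under the MaxWeight algorithm," *Stochastic Systems*, 2016.

[13] H. Tanaka, "Stochastic differential equations with reflecting boundary condition in convex regions," *Hiroshima Math. J.*, 1979.

[14] S. Kakutani, "On equivalence of infinite product measures," *Ann. Math.*, 1948.

[15] D. Freedman, "Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product," *Ann. Probab.*, 1973.

[16] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

[17] P. Gyrya and L. Saloff-Coste, *Neumann and Dirichlet Heat Kernels in Inner Uniform Domains*, Astérisque 336, 2011.

## Appendix

### 1. Standard results used

The letter $C$ denotes a positive constant that may change from line to line. Let $\mathcal F_k:=\sigma(c_0,\dots,c_{k-1})$.

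**(T1)** [15] Let $X_k\in[0,1]$ be $\mathcal F_{k+1}$-measurable. Almost surely, $\sum X_k$ and $\sum\mathbb E[X_k\mid\mathcal F_k]$ converge or diverge together. When they diverge, the ratio of their partial sums tends to one.

**(T2)** [16] For a fixed feasible finite system of linear inequalities, the distance from a point to the solution set is at most $C$ times the sum of its violations.

**(T3)** [13], [17] Let $\mathcal K$ be a polyhedral cone of dimension $m$. Let $B$ be a standard Brownian motion in its span, $\sigma>0$, and $z_0\in\mathcal K$. There is a unique continuous process $Z=z_0+\sigma B+\Lambda$ in $\mathcal K$ such that $\Lambda(0)=0$, $\Lambda$ has locally finite variation $\|\Lambda\|$, and $d\Lambda=\nu\,d\|\Lambda\|$ for unit vectors $\nu$ in the span satisfying

$$
\langle z-Z,\nu\rangle\ge0\quad\text{for all }z\in\mathcal K.\tag{3}
$$

This process is strong Markov. Its transition density is the Neumann heat kernel, and satisfies

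$$
C^{-1}t^{-m/2}\exp(-C|z-z'|^2/t)\le p_t(z,z')\le Ct^{-m/2}\exp(-|z-z'|^2/(Ct)).
$$

### 2. Proof of Lemma 1

Put $v_{i,k}:=(x_{i,k}-x_0)/(u-x_0)$. By (1), $v_{i,k+1}$ equals $\varepsilon+\beta(Wv_k)_i$ after a click and $b(Wv_k)_i$ otherwise. By induction, $0\le v_{i,k}\le\bar v:=\varepsilon/(1-\beta)$.

If $i$ does not click at step $k$, then $v_{i,k+1}\le b\bar v\le\varepsilon$. If $i$ clicks and no neighbor clicked at the previous step, then $v_{i,k+1}\le\varepsilon+\beta(b+\omega)\bar v$. If $i$ clicks and a neighbor $j$ did click, then $v_{j,k}\ge\varepsilon$, so $v_{i,k+1}\ge\varepsilon+\beta w\varepsilon$. By Assumption 1, a reduction occurs in the last case only. ∎

### 3. Proof of Proposition 1

By (2), $a\ge0$. Suppose $a_i=0$, and let $j$ be a neighbor of $i$. Then $a_j\ge1$, so $y_{\{j,l\}}>0$ for some $l$. This gives both $a_l>0$ and $a_l=1-a_j\le0$, a contradiction.

Put $\ell:=\log\kappa$ and $p_{e,k}:=\gamma_{i,k}\gamma_{j,k}$ for $e=\{i,j\}$. Let $A_{i,k}$ indicate that a neighbor of $i$ clicks at step $k$. The number of reductions of $i$ before step $K$ is $D_i(K)=\sum_{1\le k<K}c_{i,k}A_{i,k-1}$.

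Every agent clicks infinitely often, because its probability is positive and changes only when it clicks. If $D_i$ were bounded, then $\sum\gamma_{i,k}A_{i,k-1}$ would diverge, contradicting (T1). So all clicking probabilities tend to zero. By conditional independence,

$$
\mathbb E[\gamma_{i,k+1}A_{i,k}\mid\mathcal F_k]=(1+o(1))\sum_{e\ni i}p_{e,k}.
$$

Two applications of (T1) now give

$$
-\log\gamma_{i,K}=(1+o(1))\,\xi_i(K),\qquad\xi(K):=\ell\sum_{k<K}\sum_{e\in G}p_{e,k}\mathbf 1_e .
$$

In particular, $p_{e,k}=\exp(-(1+o(1))\xi_e(k))$. Since $p_{e,k}$ is nonincreasing, $\xi_e(k)\ge2\ell kp_{e,k}$. Together these imply

$$
\xi_e(k)\ge(1-o(1))\log k.\tag{4}
$$

Let $v_k:=\xi(k)-a\log k$. Using $a_e\ge1$ and (2),

$$
|v_{k+1}|^2-|v_k|^2\le2\sum_e\Big(\ell p_{e,k}-y_e\log\frac{k+1}k\Big)\big(\xi_e(k)-\log k\big)+C\Big(\sum_ep_{e,k}+\frac1k\Big).
$$

Fix $\eta\in(0,1)$. For large $k$ with $\xi_e(k)>(1+\eta)\log k$, we have $p_{e,k}\xi_e(k)\le k^{-1-\eta/2}$, which is summable. For the other $k$, we have $\xi_e(k)-\log k\le\eta\log k$. By (4), the terms containing $y_e$ sum to at most $o(\log^2K)$. Finally,

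$$
\sum_{k<K}\sum_ep_{e,k}=\frac1{2\ell}\sum_i\xi_i(K)\le C(|v_K|+\log K).
$$

Summing gives $|v_K|^2\le C\eta\log K\,(|v_K|+\log K)$ for large $K$, with $C$ independent of $\eta$. Hence $v_K=o(\log K)$. ∎

### 4. Proof of Proposition 2

We first study an auxiliary Markov process $Y(s)\in\mathbb R^n$ in continuous time. It moves with velocity $-a$. Each tight tie $e$ *fires* at rate $\exp(-Y_e)$, and a firing adds $\ell$ to the coordinate of a uniformly chosen endpoint. Since $Y_e(s)\ge Y_e(0)-s$, the process does not explode.

The components of the graph of tight ties evolve independently. By (2), $\mathcal K$ is the product of their cones. In Lemmas 2–4 we may therefore assume that all ties are tight and the graph is connected. Then every tie joins an agent with $a_i=\theta$ to one with $a_i=1-\theta$, for a single $\theta\in(0,1/2]$.

Let $V(x):=\operatorname{dist}(x,\mathcal K)$, and let $P$ be the orthogonal projection onto $\operatorname{span}\mathcal K$.

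**Lemma 2.** *Let $z_0$ be the point of $\mathcal K$ nearest to $Y(0)$. One can couple $Y$ with the process $Z$ of (T3), with $\sigma^2=2\ell\theta(1-\theta)$, so that the following holds. For every sufficiently large $T$ with $V(Y(0))\le T^{0.2}$, with probability at least $1-CT^{-0.04}$:*

- *(a) $|Y-z_0|\le T^{0.52}$ on $[0,T]$;*
- *(b) $V(Y)\le T^{0.25}$ on $[0,T]$, and $V(Y)\le T^{0.1}$ on $[\sqrt T,T]$;*
- *(c) $Y_e\le T^{0.25}$ just before each firing of any tie $e$ in $[0,T]$;*
- *(d) $|Y-Z|\le T^{0.4}$ on $[0,T]$.*

*The constants do not depend on $Y(0)$.*

*Proof.* **Drift bounds.** Let $\mathcal A$ be the generator of $Y$. For $z\in\mathcal K$ and an integer $p\ge1$, set $f_z(x):=(1+|x-z|^2)^p$. Taylor's formula, $z_e\ge0$, and $\langle a,x-z\rangle=\sum y_ex_e$ give

$$
\mathcal Af_z(x)\le p(1+|x-z|^2)^{p-1}\sum_e\big[\exp(-x_e)(\ell x_e+C)-2y_ex_e\big],
$$

where $C$ depends on $p$. The sum is at most $C-\sum_e(x_e^-+y_ex_e^+)$. By (T2), this is at most $C-V(x)/C$.

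The function $(1+V^2)^p$ is at most $f_z$ everywhere. It has the same value and gradient at $x$ when $z$ is the point of $\mathcal K$ nearest to $x$. Consequently,

$$
\mathcal A|x-z_0|^2\le C,\qquad\mathcal A(1+V^2)^{20}\le C,\qquad\mathcal AV^2\le-1\ \text{ on }\{V\ge C\}.
$$

If $f\ge0$ and $\mathcal Af\le C$, optional stopping gives $\mathbb P(\sup_{[0,T]}f(Y)\ge h)\le(f(Y(0))+CT)/h$. This proves (a) and the first part of (b).

The hitting time of $\{V\le C\}$ has mean at most $T^{0.4}$, so it exceeds $\sqrt T$ with probability at most $T^{-0.1}$. Restarting at that time proves the second part of (b). The expected number of firings violating (c) is at most $CT\exp(-T^{0.25})$.

**Construction of the coupling.** Let $E_0$ be the ties of depth $0$, and $E_1$ the other ties. Then $\operatorname{span}\mathcal K=\{z:z_e=0\text{ for }e\in E_0\}$. This space has an orthogonal basis $(\chi_J)$ indexed by the bipartite components $J$ of $E_0$. Here $\chi_J$ is $\pm1$ on the two sides of $J$ and zero elsewhere.

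Since $\langle a,\chi_J\rangle=0$, the sides of $J$ have sizes $(1-\theta)|J|$ and $\theta|J|$. Therefore

$$
a(J):=\sum_{i\in J}a_i=2\theta(1-\theta)|J|.\tag{5}
$$

Let $N_J(s)$ count the firings of $E_0$-ties in $J$, and $N_f(s)$ the firings of $f\in E_1$. Generate the successive choices of side in $J$ by a simple random walk $S_J$, and the choices of endpoint of $f$ by a simple random walk $S_f$. Obtain these walks by Skorokhod embedding in independent Brownian motions $B_J$ and $B_f$. Since $Pa=0$,

$$
PY=PY(0)+\sum_J\frac{\ell S_J(N_J)}{|J|}\chi_J+\widetilde\Lambda+\frac\ell2\sum_{f=\{i,j\}\in E_1}S_f(N_f)\,P(\mathbf 1_i-\mathbf 1_j),\tag{6}
$$

where $\widetilde\Lambda:=\frac\ell2\sum_{f\in E_1}N_fP\mathbf 1_f$. Define $B$ by

$$
\sigma B(s):=\sum_J\frac{\ell}{|J|}B_J\big(a(J)s/\ell\big)\chi_J .
$$

By (5), $B$ is a standard Brownian motion in $\operatorname{span}\mathcal K$. Let $Z$ be driven by $B$.

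**Noise bounds.** Summing all coordinates in (a) shows that at most $CT$ firings occur by time $T$. The embedding times have i.i.d. increments with mean one and an exponential moment. Their concentration and the Brownian modulus of continuity give, for each walk and with probability $1-O(1/T)$,

$$
|S(j)|\le T^{0.52},\qquad|S(j)-B_\bullet(t)|\le T^{0.27}\tag{7}
$$

whenever $j,t\le CT$ and $|j-t|\le CT^{0.52}$. Here $B_\bullet$ is the corresponding Brownian motion.

Fix $z^\circ\in\mathcal K$ such that $z_f^\circ\ge1$ for all $f\in E_1$ and the unit ball of $\operatorname{span}\mathcal K$ around $z^\circ$ lies in $\mathcal K$. Taking the inner product of (6) with $z^\circ$ gives $\sum_{f\in E_1}N_f(T)\le CT^{0.52}$.

Summing the coordinates in $J$ then gives $N_J(s)=a(J)s/\ell+O(T^{0.52})$. By (6) and (7), on $[0,T]$,

$$
PY=z_0+\sigma B+\widetilde\Lambda+O(T^{0.27}).
$$

**Comparison of the reflections.** Put $\Delta:=\widetilde\Lambda-\Lambda=PY-Z+O(T^{0.27})$. At a firing of $f\in E_1$, parts (b) and (c) and $Z_f\ge0$ give $\langle PY-Z,P\mathbf 1_f\rangle\le CT^{0.25}$. By (3), $-\langle PY-Z,\nu\rangle\le V(Y)\le T^{0.25}$. Evaluating integrands after jumps,

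$$
|\Delta(s)|^2\le2\int_0^s\langle\Delta,d\widetilde\Lambda-d\Lambda\rangle\le CT^{0.27}\big(T^{0.52}+\|\Lambda\|(s)\big).
$$

Taking $z=Z+z^\circ-\nu$ in (3) gives $\langle z^\circ,\nu\rangle\ge1$. Hence

$$
\|\Lambda\|(s)\le\langle z^\circ,\Lambda(s)\rangle\le C(T^{0.52}+|\Delta(s)|).
$$

It follows that $|\Delta|\le CT^{0.395}$. Since $|Y-PY|\le V(Y)$, this proves (d). ∎

For a face $F$ of $\mathcal K$, let $\rho_F(x):=\operatorname{dist}(Px,\operatorname{span}F)$. Codimensions are taken in $\operatorname{span}\mathcal K$.

**Lemma 3.** *Let $F$ have codimension $q$. If $q\ge3$, then almost surely $\rho_F(Z(s))\ge s^{0.49}$ for all large $s$. If $q\le2$, then almost surely $\rho_F(Z(s))\le1$ at arbitrarily large times.*

*Proof.* Let $q\ge3$ and $r:=(2T)^{0.49}$. By the upper bound in (T3), the expected time in $[T,3T]$ with $\rho_F(Z)\le2r$ is at most $CT(r/\sqrt T)^3$.

A ball of radius $r$ centered in $\mathcal K$ meets $\mathcal K$ in volume at least $r^m/C$. By the lower bound in (T3), a visit to $\{\rho_F\le r\}$ during $[T,2T]$ therefore contributes expected time at least $r^2/C$. Such a visit has probability at most $Cr/\sqrt T=O(T^{-0.01})$. Apply Borel–Cantelli along powers of two.

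Now let $q\le2$. By (T3), $\mathbb P_z(\rho_F(Z(t))\le1)\le C\min(1,t^{-q/2})$ for all $z$. This probability is also at least $t^{-q/2}/C$ for $t\ge1+|z|^2$. To see this, integrate the lower bound over the sum of $\{z'\in F:|z'|\le\sqrt t\}$ and a fixed ball inside $\{z'\in\mathcal K:|z'|\le1\}$.

Fix $t_0$. Let $I$ be the time spent in $\{\rho_F\le1\}$ during $[t_0,t_1]$, and let $g:=\int_0^{t_1}\min(1,t^{-q/2})\,dt$, which diverges with $t_1$. For large $t_1$, we have $\mathbb E_zI\ge g/C$, and the Markov property gives $\mathbb E_zI^2\le Cg^2$.

A visit after $t_0$ thus has probability at least $1/C$, uniformly in $z$ and $t_0$. The event of arbitrarily late visits has the same lower bound, and so has probability one by Lévy's zero-one law. ∎

**Lemma 4.** *From every initial state, almost surely a tie $e$ fires infinitely often if $d(e)\le2$, and finitely often otherwise.*

*Proof.* Apply Lemma 2 along powers of two. Almost surely, for all large $s$,

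$$
|Y(s)-Z(s)|\le2s^{0.4},\qquad V(Y(s))\le2s^{0.1},\tag{8}
$$

and $Y_e(s)\le2s^{0.25}$ if $e$ fires at time $s$.

Let $F_e:=\{z\in\mathcal K:z_e=0\}$. A late firing of $e$ forces $Z_e(s)=O(s^{0.4})$, so $\operatorname{dist}(Z(s),F_e)=O(s^{0.4})$ by (T2). If $d(e)\ge3$, Lemma 3 excludes this.

Suppose $d(e)\le2$. Choose a minimal face $F\subseteq F_e$ of codimension $q\le2$, and write $\rho:=\rho_F$. Let $E^+$ be the set of ties $f$ for which $z_f$ does not vanish identically on $F$. Call a state $x$ *$r$-good* if $\rho(x)\le r$ and $V(x)\le r^{0.4}$.

**Step 1: starting states.** For $f\in E^+$, the face $F\cap\{z_f=0\}$ has codimension at least three. By (T2), its distance from $Z$ is at most $C(\rho(Z)+Z_f)$. Lemma 3 therefore gives arbitrarily large times $s$ with $\rho(Z(s))\le1$ and $Z_f(s)\ge s^{0.49}/C$ for all $f\in E^+$. At these times, (8) shows that, with $R:=3s^{0.4}$,

$$
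Y\text{ is }R\text{-good},\qquad Y_f\ge R^{1.2}\ \text{ for all }f\in E^+.\tag{9}
$$

We show that from any state satisfying (9) with $R$ large, $e$ fires with probability at least $1/C$. Lévy's zero-one law then implies that $e$ fires after every fixed time.

**Step 2: one change of scale.** Start from an $r$-good state with $Y_f\ge3r^{1.1}$ for all $f\in E^+$, and put $T:=r^{2.1}$. A *stage* ends at the first time in $[\sqrt T,T]$ at which

$$
\rho(Y)\le r^{0.98}\quad\text{or}\quad\rho(Y)\ge r^{1.02}-\ell .
$$

Set $r':=r^{0.98}$ or $r':=r^{1.02}$, respectively. The stage *fails* if there is no such time, if the final state is not $r'$-good, or if the displacement exceeds $r^{1.1}$. On failure, set $r':=r^{0.98}$. We claim that, uniformly as $r\to\infty$,

$$
\mathbb P(\text{failure})\le Cr^{-0.06},\qquad\mathbb P(r'=r^{1.02})\le\tfrac12+o(1).\tag{10}
$$

On the event of Lemma 2, both $Y$ and $Z$ stay within $r^{1.1}$ of $Y(0)$, and $|Y-Z|\le r^{0.84}$. Also $V(Y)\le r^{0.21}$ from time $\sqrt T$ on. This proves (10) if $q=0$, so assume $q\in\{1,2\}$.

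On this event, $Z_f>0$ throughout for every $f\in E^+$. While that holds, $\nu$ is a combination of vectors $P\mathbf 1_f$ with $f\notin E^+$ and $Z_f=0$. It is therefore orthogonal to both $F$ and $Z$. By Itô's formula, $\rho(Z)$ then agrees with a Bessel process of dimension $q$, run at speed $\sigma^2$.

With probability $1-O(r^{-0.06})$, this Bessel process stays below $2r$ until time $\sqrt T$. Its subsequent exit time from $(\frac12r^{0.98},2r^{1.02})$ has mean $O(r^{2.04})$. Markov's inequality, and the fact that jumps of $Y$ have length $\ell$, give the first bound in (10).

To end at the upper level, the Bessel process must reach $\frac12r^{1.02}$ before $[0,\frac12r^{0.98}]$, starting from its position at time $\sqrt T$. Its logarithm is a local supermartingale away from zero, because $q\le2$. This event has probability at most

$$
\frac{0.02\log r+\log4}{0.04\log r}+o(1)=\frac12+o(1).
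$$

**Step 3: iteration.** From (9), run successive stages with scales $r_0=R,r_1,\dots$, and put $L_j:=\log r_j$. Fix a large constant $L_*$, and take $L_0>L_*$. Stop at the first failure, or when $L_j\le L_*$, $L_j\ge1.05L_0$, or $j\ge L_0$.

The total displacement is at most $(L_0+1)R^{1.155}=o(R^{1.2})$, so Step 2 applies to every stage. By (10), strict concavity of $\sqrt L$, and strict convexity of $1/L$, there is $\vartheta>0$ such that, for $L_*$ large and conditionally on the past,

$$
\mathbb E\sqrt{L_{j+1}}\le(1-\vartheta)\sqrt{L_j},\qquad\mathbb E\,L_{j+1}^{-1}\ge(1+\vartheta)L_j^{-1}.
$$

The first inequality bounds the probability of reaching $1.05L_0$ by $1.05^{-1/2}<0.98$. It also bounds the probability of reaching $j\ge L_0$ with $L_j>L_*$ by $(1-\vartheta)^{L_0}\sqrt{L_0}$.

Since $L_j\ge0.98L_*$ throughout, the second inequality gives $\mathbb E\sum_jL_j^{-1}\le C/L_*$, summing over the stages that are run. The probability of a failure is thus at most $\mathbb E\sum_jC\exp(-0.06L_j)\le C/L_*$.

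For $L_*$ large, the process therefore reaches an $\exp(L_*)$-good state with probability at least $0.01$. There, $Y_e\le\sqrt2(\rho+V)\le C$, because $\mathbf 1_e$ is orthogonal to $F$. Also $Y_f\ge-\sqrt2V\ge-C$ for every tie $f$. Ratios of firing rates are constant between firings, so $e$ fires next with probability at least $1/C$. ∎

**Transfer to the click process.** We return to an arbitrary network $G$. Call a burst *active* if it contains an encounter on a tie. Only active bursts change $\gamma$. At the start of a burst, the law of the future depends only on the current $\gamma$.

Put $g:=n\max_i\gamma_i$ and $p_e:=\gamma_i\gamma_j$, and suppose $g<1/4$. Each of the two simple bursts on $e$ has probability at least $(1-3g)p_e$. Summing over the number of nonempty steps before the first encounter, a burst is active with probability at most

$$
\sum_{t\ge0}g^t\cdot2\sum_{e\in G}p_e=\frac2{1-g}\sum_{e\in G}p_e .
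$$

The process $Y$, started at $-\log\gamma$, chooses a tight tie with probability proportional to $p_e$, and then a uniform endpoint. Identify this choice with the simple burst that reduces that endpoint. Both have the same effect on the ratios of the weights of tight ties. The law of this choice and that of the next active burst differ in total variation by at most

$$
\eta(\gamma):=4g+\frac{\sum_{e\text{ slack}}p_e}{\sum_{e\in G}p_e}.
$$

The bound is trivial if $g\ge1/4$.

By Proposition 1, $\eta(\gamma_k)\le k^{-1/C}$ eventually, and $O(\log k)$ active bursts occur by step $k$. The values $\eta_j$ before the successive active bursts are therefore almost surely summable.

Start $Y$ from the state before the $M$-th active burst, and couple the two sequences maximally at each step. For any $h>0$, they ever disagree with probability at most $h+\mathbb P(\sum_{j\ge M}\eta_j>h)$. When they agree forever, Lemma 4 gives the conclusion of Proposition 2. Let $M\to\infty$ and then $h\to0$. ∎

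### 5. Proof of Theorem 1

**Part 1.** By symmetry, take $e\in\operatorname{vis}(G)\setminus\operatorname{vis}(H)$. If $e\in H$, then by Proposition 2 the event that $e$ has infinitely many encounters separates the two laws.

Suppose $e\notin H$, and work under $\mathbb P_G$. Let $\gamma^G$ and $\gamma^H$ be the probabilities computed from the click stream using the two networks. A simple burst on $e$ changes $\gamma^G$ at one endpoint and leaves $\gamma^H$ unchanged. By Proposition 2, for some $i\in e$ the set

$$
I_i:=\{k:\gamma^G_{i,k}\ne\gamma^H_{i,k}\}
$$

is infinite. Both sequences change only when $i$ clicks, and $i$ clicks infinitely often. So $i$ clicks at infinitely many steps in $I_i$, and (T1) gives $\sum_{k\in I_i}\gamma^G_{i,k}=\infty$.

Let $h_k\le1$ be the Hellinger affinity of the two conditional laws of $c_k$. For $k\in I_i$, the two probabilities differ by a factor of at least $\kappa$, so

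$$
h_k\le1-\tfrac12\Big(\sqrt{\gamma^G_{i,k}}-\sqrt{\gamma^H_{i,k}}\Big)^2\le1-\tfrac12(1-\kappa^{-1/2})^2\gamma^G_{i,k}.
$$

Thus $\prod_kh_k=0$ almost surely.

Let $M_K$ be the likelihood ratio of $\mathbb P_H$ to $\mathbb P_G$ on $\mathcal F_K$. The process $\sqrt{M_K}/\prod_{k<K}h_k$ is a nonnegative martingale, and hence is almost surely bounded. It follows that $M_K\to0$ almost surely, so the laws are singular.

**Part 2.** Let $\Gamma$ be the common visible network and $U:=G\cup H$. The vector $a(G)$ is feasible for $\Gamma$, and its multipliers in (2) are supported on $\Gamma$. Hence $a(G)=a(\Gamma)$, and likewise $a(H)=a(\Gamma)$. This vector is feasible for $U$, so it also equals $a(U)$.

Clearly $\mathcal K(G)\subseteq\mathcal K(\Gamma)$. Conversely, take $z\in\mathcal K(\Gamma)$ and a relative interior point $z^\circ$ of $\mathcal K(G)$. Since $\Gamma$ contains all ties of depth $0$, we have $z+tz^\circ\in\mathcal K(G)$ for large $t$. Thus $z\in\operatorname{span}\mathcal K(G)$. Since $\Gamma$ contains all ties of depth $1$, $z$ satisfies every facet inequality of $\mathcal K(G)$. So $\mathcal K(G)=\mathcal K(\Gamma)$.

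The same holds for $H$, and $\mathcal K(U)=\mathcal K(G)\cap\mathcal K(H)$. All four cones are equal. Every tie of $G$ or $H$ therefore keeps its depth in $U$, and $\operatorname{vis}(U)=\Gamma$.

Let $\mathcal E$ be the event that no encounter ever occurs on $U\setminus\Gamma$. Under $\mathbb P_U$, there are only finitely many such encounters, by Proposition 2. There are countably many states $\gamma=(\gamma_0\kappa^{-D_i})_i$ with integers $D_i\ge0$. So from one of them, at the start of a burst, there is positive probability of no further such encounter.

Every agent has a tie in $\Gamma$. That state can thus be reached from the initial state by finitely many simple bursts on $\Gamma$. These have positive probability because $0<\gamma_0<1$. Hence $\mathbb P_U(\mathcal E)>0$.

On any finite click history without encounters on $U\setminus\Gamma$, the networks $G$, $H$ and $U$ prescribe the same clicking probabilities. Their laws therefore have the same restriction to $\mathcal E$. ∎

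### 6. Proof of Corollary 1

If $\operatorname{vis}(H)\ne\operatorname{vis}(G)$, singularity implies that the likelihood ratio of $H$ to $G$ tends to zero $\mathbb P_G$-almost surely. The class is finite, so eventually $\operatorname{vis}(\widehat G_K)=\operatorname{vis}(G)$. This consistently estimates every function of the visible network.

If a function separates two networks with the same visible network, then the two error probabilities of any estimator sum to at least $\mathbb P_G(\mathcal E)>0$ at every horizon. ∎

### 7. Proof of Proposition 3

Consider one star of $\emptyset^{(r)}$. Let $g_k$ be the hub's clicking probability and $I_k$ its click indicator. Let $A_k$ indicate a click by some leaf, with $I_{-1}=A_{-1}=0$. Summing over the leaves, put

$$
h_k:=1+r^{-2}\sum_l\gamma_{l,k}^{-1},\qquad s_k:=\sum_l\gamma_{l,k}.
$$

Cauchy–Schwarz gives $h_k\ge1+1/s_k$. Also $\mathbb E[A_k\mid\mathcal F_k]\ge1-\exp(-s_k)\ge s_k/(1+s_k)$. Hence $h_k\,\mathbb E[A_k\mid\mathcal F_k]\ge1$.

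By conditional independence,

$$
f_k:=\mathbb E[g_{k+1}h_{k+1}\mid\mathcal F_k]=\Big(g_k-\frac{\kappa-1}\kappa g_k^2A_{k-1}\Big)\Big(h_k+\frac{\kappa-1}rI_{k-1}\Big).
$$

Using $g_k/\kappa\le g_{k+1}\le g_k$ and $h_{k+1}\ge h_k$, we obtain

$$
f_{k+1}\le g_{k+1}h_{k+1}-\frac{\kappa-1}{\kappa^3}g_k^2h_kA_k+\frac{\kappa-1}rg_kI_k .
$$

Therefore

$$
\mathbb E[f_{k+1}\mid\mathcal F_k]\le f_k-(\kappa-1)(\kappa^{-3}-r^{-1})g_k^2 .
$$

Since $f_k\ge0$, $f_0=\gamma_0+1/r$ and $r\ge2\kappa^3$,

$$
\mathbb E\sum_kg_k^2\le\frac{2\kappa^3}{\kappa-1}\Big(\gamma_0+\frac1r\Big).
$$

Under $\mathbb P_{\emptyset^{(r)}}$, the expected number of encounters between two hubs $i$ and $j$ is at most $2\mathbb E\sum_k\gamma_{i,k}\gamma_{j,k}\le2\mathbb E\sum_kg_k^2$. The two laws have the same restriction to the event that no edge of $H$ has an encounter. A union bound over the edges of $H$ completes the proof. ∎
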